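\documentclass[english,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\opL}{\mathcal{L}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\title[The photon cost of optical tomography]{The photon cost of optical tomography: a sharp depth threshold for critical transport in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many photons are needed to recover the scattering coefficient in the stationary radiative transfer equation with isotropic scattering and no absorption. Photons are sent one at a time along beams that may be chosen adaptively, and their exit points and directions are recorded exactly. Consider a smooth convex domain in three dimensions and scattering rates $\sigma/\eps$, with $0<m\le\sigma\le1$ and $\sigma$ bounded in $C^s$. The minimax $L^2$ error from $n$ photons, on a convex region that reaches depth $\delta$, is $(1+ne^{-2\delta/\eps})^{-s/(2s+3)}$, up to powers of the Knudsen number $\eps$ and uniformly in $n$. A one-pass online algorithm with random beams attains this error without solving the transport equation. The lower bound comes from a limit on the information that scattered light carries out of a buried region. With depth measured by optical distance, and an arbitrarily small loss in the exponent, such a limit holds for all measurable $\sigma$ with values in $[m,1]$, in two and three dimensions.
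\end{abstract}

\maketitle

\section{Introduction}
Optical tomography images the inside of a turbid object, such as tissue or a cloud, with light that is sent in and collected at the surface. Light comes in photons, and their number is limited by the acquisition time and by the dose that the object tolerates. A basic question is therefore how many photons it takes to reach a given accuracy at a given depth.

The standard model is the radiative transfer equation (RTE). We consider the critical case, in which light is scattered isotropically and never absorbed:
\begin{equation}\label{eqn:RTE}
v\cdot\nabla_xf=\frac{\sigma(x)}{\eps}\opL f\,,\qquad \opL f=\int_\Sp f\rd v-f\,,\qquad (x,v)\in\Omega\times\Sp\,.
\end{equation}
Here $\Omega\subset\RR^d$, $d=2,3$, is bounded, open and convex, $\mathrm dv$ is the normalized measure on the unit sphere $\Sp$, and $0<\eps\le1/2$ is the Knudsen number. A \emph{medium} is a Borel function $\sigma:\Omega\to[m,1]$, where $m\in(0,1)$ is fixed. With $\mathbf n_x$ the outer normal, the incoming and outgoing boundaries are
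\[
\Gamma_\pm=\{(x,v):x\in\partial\Omega,\ \pm v\cdot\mathbf n_x>0\}\,,\qquad\text{with measure}\quad\mathrm d\xi=|v\cdot\mathbf n_x|\rd S(x)\rd v\,.
\]
Both can be identified with the set of oriented lines that meet $\Omega$. The albedo operator maps the flux on $\Gamma_-$ to the flux on $\Gamma_+$, and the inverse problem is to find $\sigma$ from observations of it.

On the analytical side, uniqueness and H\"older stability follow from the singular decomposition of the albedo operator~\cite{CS,BJ}. Stability deteriorates as $\eps\to0$~\cite{CLW}, and the constants obtained from unscattered light grow like $e^{C/\eps}$~\cite{LLU}. The resulting passage from H\"older to logarithmic stability was studied in~\cite{ZZ,DFRV} with the counting arguments of~\cite{Man,KRS}. The closest work to ours is that of Bal~\cite{Bal}, who shows that the passage occurs at errors of size $e^{-\Theta(1/\eps)}$ in operator norm. For $\sigma\equiv1$ and an unknown absorption at depth $\delta$, he proves logarithmic instability down to about $e^{-\delta/\eps}$, while unscattered light gives stability only below $e^{-2\delta/\eps}$ at best. For variable media the constant in his exponent is unspecified.

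On the computational side, Chen, Li and Liu~\cite{CLL} proposed to invert~\eqref{eqn:RTE} online. They fire random pencil beams one after another and update $\sigma$ by stochastic gradient descent, in order to save both memory and experiments. They analyze the iteration for the linearized, discretized problem. Resolution under a photon budget has been discussed in physics, see for example~\cite{Moon}, and statistical rates are known for the limiting Calder\'on problem~\cite{AN}.

None of these works, however, determines how much light is needed, or whether an online method can do with that amount. We answer both questions in three dimensions, for an ideal detector whose only noise is the counting noise. Let $\partial\Omega$ be smooth, let $\sigma$ range over the media in a ball of $C^s$, and let $U\subset\Omega$ be an open convex set that reaches depth $\delta$. Theorem~\ref{thm:minimax} shows that the smallest worst-case $L^2(U)$ error, over all adaptive experiments with $n$ photons and all estimators, is
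\begin{equation}\label{eqn:main}
\eps^{O(1)}\big(1+n\,e^{-2\delta/\eps}\big)^{-\frac{s}{2s+3}}\qquad\text{for all } n\ge1\,.
\end{equation}
It also shows that the error decays at best logarithmically while $n\le e^{2(\delta-\kappa)/\eps}$, for any fixed $\kappa>0$. Algebraic convergence thus begins at $n\approx e^{2\delta/\eps}$. For fixed $\eps$ the rate is that of estimating a density in $\RR^3$ from direct samples, so no derivative is lost. It is attained with independent random beams and a bounded number of operations per photon.

The upper bound uses photons that scatter exactly once, as in~\cite{FMS,Chung,CH}, together with Klett's idea~\cite{Klett} of integrating the lidar equation from the far end. The main work is to show that all the other photons cannot help. Those that diffuse both into and out of a buried region form a signal of low rank, as in~\cite{Bal}. Those that cross the overlying layer once with few collisions have weight about $e^{-\delta/\eps}$, and a total variation bound of that size would only exclude $n\ll e^{\delta/\eps}$. We prove that they are spread pointwise over a diffuse background, so that only the square of their weight counts. The remaining photons cross the layer twice with few collisions, which again has weight about $e^{-2\delta/\eps}$. With an arbitrarily small loss in the exponent, this argument applies to every medium for $d=2,3$ (Theorem~\ref{thm:general}).

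We describe the statistical setting in Section~\ref{sec:setting} and the online algorithm in Section~\ref{sec:alg}. Section~\ref{sec:info} bounds the information in the data, and Section~\ref{sec:cost} combines the two sides.

\section{Photon counting experiments}\label{sec:setting}
Equation~\eqref{eqn:RTE} describes a photon that flies at unit speed, collides at rate $\sigma/\eps$, and takes a uniformly distributed direction after each collision. A \emph{beam} is a point $b\in\Gamma_-$. A photon sent along $b$ leaves at a random point of $\Gamma_+$, whose law we denote by $P_\sigma(b)$. This is the albedo operator applied to a Dirac source of unit flux.

A \emph{protocol} with $n$ photons chooses each beam $b_k$ as a Borel function of the earlier observations and of an independent random seed, and observes $b_k'\sim P_\sigma(b_k)$. The data $Y$ consist of the seed and $b_1',\dots,b_n'$. A broad source is a random choice of beam, and a coarse detector reports a function of $b_k'$. Our lower bounds therefore cover these too.

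We use three notions of depth. Let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$, and let $e(x)$ be a Borel choice of unit vector pointing from $x$ to a nearest boundary point. Set
\[
\tau_\sigma(x)=\int_0^{\delta(x)}\sigma(x+te(x))\rd t\,,\qquad D_\sigma(x)=\inf_\gamma\int_\gamma\sigma\,,
\]
where $\gamma$ runs over polygonal paths from $x$ to $\partial\Omega$. Then $D_\sigma\le\tau_\sigma\le\delta$. Since $\delta$ is $1$-Lipschitz, $D_\sigma=\tau_\sigma$ when $\sigma$ is a continuous function of $\delta(x)$. For a ball $B$, we write $\delta(B)$ and $D_\sigma(B)$ for the infima over $B$.

For $s>0$, $C^s$ is the space of functions whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s+1-\lceil s\rceil$, normed so that $\|1\|_{C^s}=1$. Positive constants $c,C$ may change from line to line and never depend on $n$, $\eps$ or the medium. As $\eps\le1/2$, constant factors can be absorbed into $\eps^{-C}$.

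Write $\KL$ for relative entropy and $I$ for mutual information, with natural logarithms. Random media always take finitely many values. We recall two standard facts, see~\cite{YB,Tsy}.

\begin{lemma}\label{lemma:info}
Fix a protocol with $n$ photons.
\begin{itemize}
\item[1.] Suppose that a set of media is divided into $M$ classes, and that $\KL(P_\sigma(b)\|P_{\sigma'}(b))\le\Delta$ for all $b$ whenever $\sigma,\sigma'$ are in the same class. Then $I(\sigma;Y)\le\log M+n\Delta$ for every random $\sigma$ in this set.
\item[2.] If $\zeta$ is uniform on $\{0,1\}^N$ and $I(\zeta;Y)\le N/10$, every estimator of $\zeta$ gets at least $N/10$ coordinates wrong on average.
\end{itemize}
\end{lemma}
\begin{proof}
1. By the chain rule, the laws of $Y$ under two media of one class have relative entropy at most $n\Delta$. If $Z$ is the class of $\sigma$, convexity gives $I(\sigma;Y|Z)\le n\Delta$, and $I(\sigma;Y)\le\log M+I(\sigma;Y|Z)$.

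2. Let $p$ be the mean fraction of errors and $h$ the binary entropy. Independence, Fano's inequality and concavity give $I(\zeta;Y)\ge\sum_iI(\zeta_i;Y)\ge N(\log2-h(p))$. This exceeds $N/10$ if $p<1/10$.
\end{proof}

\section{Inverting for the scattering coefficient}\label{sec:alg}
In this section $d=3$, $\partial\Omega$ is smooth, $\Omega\subset B_A(0)$, and $\|\sigma\|_{C^s}\le L$. Constants depend on $\Omega,m,s,L$. Let $\ell(z,w)$ be the distance from $z$ to $\partial\Omega$ in the direction $w$, and put
\[
\tau(z,w)=\int_0^{\ell(z,w)}\sigma(z+tw)\rd t\,,\qquad E(z,w)=e^{-\tau(z,w)/\eps}\,.
\]

\subsection{An inversion formula}
Let $\eta=c_0\eps^{\max(1,1/s)}$, with $c_0$ small. Cover $\Sp$ by $J\le C\eta^{-2}$ caps $\mathcal C_j=\{w:|w-e_j|\le\eta\}$. Write $E_j(z)=E(z,e_j)$, and let $\bar E_j(z)$ be the mean of $E(z,\cdot)$ over $\mathcal C_j$.

Each beam is drawn independently as follows. Pick $j\in\{1,\dots,J\}$ and $i\in\{0,1\}$ uniformly. Let $w=e_j$ if $i=0$, and let $w$ be uniform in $\mathcal C_j$ if $i=1$. Pick $y$ uniformly in the disc $w^\perp\cap B_A(0)$, and send the photon along $y+\RR w$ in the direction $-w$. A line that misses $\Omega$ yields nothing but counts as a photon. We record two kinds of events.
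\begin{itemize}
\item If the photon leaves with direction in $\mathcal C_j$, along a line that meets the incoming line at exactly one point $z\in\Omega$, we record an event of type $(j,i)$ at $z$.
\item If $i=0$ and the photon leaves along the incoming oriented line, we draw $z$ uniformly from $y+[-A,A]w$. If $z\in\Omega$, we record an event of type $(j,2)$ at $z$.
\end{itemize}

After two or more collisions, the last collision point is almost surely off the incoming line, and the outgoing line is almost surely skew to it. So these events come from photons with exactly one collision and with none, respectively. Given $w$, the first collision has density $\sigma(z)E(z,w)/(\pi A^2\eps)$. Hence an event of type $(j,i)$ occurs in $\mathrm dz$ with probability $\gamma_iF_{j,i}(z)\rd z$, where
\[
F_{j,0}=\sigma E_j\bar E_j\,,\qquad F_{j,1}=\sigma\bar E_j^2\,,\qquad F_{j,2}=E(\cdot,e_j)E(\cdot,-e_j)\,.
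\]
The constants $\gamma_0=\gamma_1=|\mathcal C_j|/(2\pi JA^2\eps)$ and $\gamma_2=1/(4\pi JA^3)$ are known, and are at least $\eps^C$.

Now $g_j:=F_{j,0}^2/F_{j,1}=\sigma E_j^2$, and $\frac{\mathrm d}{\mathrm dt}E_j(x-te_j)^2=-\frac2\eps g_j(x-te_j)$. Integrating from the far end of the chord gives
\begin{equation}\label{eqn:inversion}
\sigma(x)=\frac{g_j(x)}{W_j(x)}\,,\qquad W_j(x):=F_{j,2}(x)^2+\frac2\eps\int_0^{\ell(x,-e_j)}g_j(x-te_j)\rd t=E_j(x)^2\,.
\end{equation}
The formula does not involve the much stronger, and much noisier, signal from the part of the chord in front of $x$.

\subsection{The online algorithm}
Take the cubes of a grid of mesh $r$ that lie in $\Omega$, and the space of functions that are polynomials of degree less than $s$ on each cube. Let $\Pi(z,z')$ be the kernel of the $L^2$ projection onto this space. If $z\in\Omega$ is in no cube, we define $\Pi(z,z')$ by extending the polynomial of a nearest cube. By convexity that cube is within distance $Cr$ of $z$. Let
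\[
\Phi(p,q)=\frac{p^2}{\max(q,p/2)}\quad\text{for }p>0\,,\qquad\Phi(p,q)=0\quad\text{for }p\le0\,.
\]
This function is Lipschitz on $\RR^2$, and equals $p^2/q$ when $0<p\le2q$.

\begin{algorithm}
\KwData{number of photons $n$, mesh size $r$.}
Set all $\hat F_{j,i}=0$\;
\For{$k=1,\dots,n$}{
Step I: draw a beam and observe the exit of one photon\;
Step II: if an event of type $(j,i)$ occurs at $z$, add $\Pi(\cdot,z)/(n\gamma_i)$ to $\hat F_{j,i}$\;
}
\KwResult{for $x\in\Omega$, take the first $j$ with $e(x)\in\mathcal C_j$. Put $\hat g_j=\Phi(\hat F_{j,0},\hat F_{j,1})$, and compute $\hat W_j(x)$ from $\hat g_j$ and $\hat F_{j,2}$ as in~\eqref{eqn:inversion}. Return the point $\hat\sigma(x)$ of $[m,1]$ closest to $\hat g_j(x)/\hat W_j(x)$, or $1$ if $\hat W_j(x)=0$.}
\caption{Online recovery of $\sigma$}\label{alg:online}
\end{algorithm}

Each photon changes a bounded number of the $CJr^{-3}$ stored coefficients and is then discarded. The final $\hat F$ is also the $n$-th iterate of stochastic gradient descent, with learning rate $1/k$, for the sample loss $\frac12\|F\|_2^2-F_{j,i}(z)/\gamma_i$. Here the second term is absent when no event occurs in a cube.

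\begin{theorem}\label{thm:upper}
Let $d=3$ and let $\partial\Omega$ be smooth. There are $c_0,c_1,C>0$ such that, for $r\le c_1\eta$, every medium with $\|\sigma\|_{C^s}\le L$ and every $x\in\Omega$, Algorithm~\ref{alg:online} satisfies
\[
\big(\EE|\hat\sigma(x)-\sigma(x)|^2\big)^{1/2}\le\eps^{-C}\Big(r^s+\frac{e^{\tau_\sigma(x)/\eps}}{\sqrt{nr^3}}\Big)\,.
\]
\end{theorem}
\begin{proof}
Fix $x$ and the corresponding $j$, and put $E_*=E_j(x)$. Let $z_0=x-te_j\in\Omega$ with $t\ge0$, so that $E_j(z_0)\le E_*$. Let $O=\Omega\cap B_\eta(z_0)$.

The line $x+\RR e(x)$ is normal to $\partial\Omega$, so it passes through the center of a ball in $\Omega$ of fixed radius $r_0$. For $(z,w)\in O\times\mathcal C_j$, the line $z+\RR w$ passes within $C\eta\le r_0/2$ of that center. By convexity it crosses $\partial\Omega$ at angles bounded below. By the implicit function theorem, $\ell(z,\pm w)$ is smooth on $O\times\mathcal C_j$ with uniform bounds, and so $\tau(z,\pm w)$ is bounded in $C^s$ there. Its oscillation is at most $C\eta^{\min(1,s)}\le\eps/2$, if $c_0$ is small. Therefore $E_*\ge\frac12e^{-\tau_\sigma(x)/\eps}$, $F_{j,0}(z_0)\le2F_{j,1}(z_0)$, and
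\[
\|F_{j,0}\|_{C^s(O)}+\|F_{j,1}\|_{C^s(O)}\le\eps^{-C}E_*^2\,,\qquad\|F_{j,2}\|_{C^s(O)}\le\eps^{-C}E_*\,.
\]

The kernel $\Pi(z_0,\cdot)$ is supported in a cube contained in $O$, is bounded by $Cr^{-3}$, and reproduces polynomials of degree less than $s$. Thus $\hat F_{j,i}(z_0)$ has bias at most $Cr^s\|F_{j,i}\|_{C^s(O)}$ and variance at most $C\sup_OF_{j,i}/(n\gamma_ir^3)$. Put $\Delta=r^s+(nr^3E_*^2)^{-1/2}$. The root mean square error of $\hat g_j(z_0)$ is then at most $\eps^{-C}E_*^2\Delta$, since $\Phi$ is Lipschitz, and that of $\hat F_{j,2}(x)$ is at most $\eps^{-C}E_*\Delta$. By Minkowski's inequality,
\[
X:=\frac{|\hat g_j-g_j|(x)}{E_*^2}+\frac{2}{\eps E_*^2}\int_0^{\ell(x,-e_j)}|\hat g_j-g_j|(x-te_j)\rd t+\frac{|\hat F_{j,2}-F_{j,2}|(x)}{E_*}
\]
satisfies $(\EE X^2)^{1/2}\le\eps^{-C}\Delta$. If $X\le1/6$, then $|\hat W_j(x)-E_*^2|\le3XE_*^2$, because $F_{j,2}(x)\le E_*$, and~\eqref{eqn:inversion} gives $|\hat\sigma(x)-\sigma(x)|\le8X$. If $X>1/6$, this last bound is trivial.
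\end{proof}

\section{Information analysis}\label{sec:info}
Fix $\kappa>0$, a background medium $\sigma_0$, a ball $B\subset\Omega$ with $\delta(B)\ge\kappa$, and $a\in(0,1]$. Let $\mathcal M_a$ be the set of media that equal $\sigma_0$ outside $B$ and satisfy $|\sigma-\sigma_0|\le a$. Constants in this section depend only on $\Omega,m,\kappa$. By the \emph{constant case} we mean that $d=3$, $\partial\Omega$ is smooth and $\sigma_0\equiv1$. To bound $I(\sigma;Y)$ on $\mathcal M_a$ we will:
\begin{itemize}
\item[1.] show that every beam produces a diffuse background on all of $\Gamma_+$ (Lemma~\ref{lemma:background});
\item[2.] reduce the bound to a low rank approximation of the light in $B$ (Lemma~\ref{lemma:rank});
\item[3.] construct such approximations (Theorems~\ref{thm:general} and~\ref{thm:constant}).
\end{itemize}

Except in the statements of the two theorems, lengths are now measured in units of $\eps$. Put $R=1/\eps$ and $D=D_{\sigma_0}(B)/\eps$. The rescaled domain, still called $\Omega$, has diameter at most $CR$, and $m\kappa R\le D\le CR$. By convexity, $\Omega\cap B_t(z)$ contains a ball of radius $ct$ whenever $z\in\Omega$ and $t\le R$.

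\subsection{The diffuse background}
Successive collision points form a Markov chain, killed outside $\Omega$, with transition operator
\[
Ku(z)=\int_\Omega k_\sigma(z,z')u(z')\sigma(z')\rd z'\,,\qquad k_\sigma(z,z')=\frac{\exp(-\int_{[z,z']}\sigma)}{|\Sp^{d-1}|\,|z-z'|^{d-1}}\,.
\]
Here $|\Sp^{d-1}|$ is $2\pi$ or $4\pi$. The operator $K$ is self-adjoint on $L^2(\sigma\rd z)$. Let $k^{(j)}$ be the kernel of $K^j$ with respect to $\sigma\rd z$.

Let $|b|$ be the length of the chord of a beam $b$, and $\omega_b=\min(1,|b|)$. Let $\lambda_b$ be the law of the first collision point. Its mass is at most $\omega_b$, and at least $c\omega_b$ of it lies within distance $1$ of the entry point. We write $K^j\lambda_b=\int k^{(j)}(\cdot,z)\lambda_b(\mathrm dz)$. Objects indexed by $b'\in\Gamma_+$ refer to the reversed beam. Since $\mathrm dz\rd v=\mathrm dt\rd\xi$ along lines, the part of $P_\sigma(b)$ with exactly $j+1\ge2$ collisions has $\xi$-density
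\[
q_j(b,b')=\iint k^{(j)}(z,z')\,\lambda_b(\mathrm dz)\,\lambda_{b'}(\mathrm dz')\,.
\]

\begin{lemma}\label{lemma:background}
Let $\sigma,\sigma'\in\mathcal M_a$.
\begin{itemize}
\item[1.] We have $\sup_z\|k^{(2)}(z,\cdot)\|_2\le C$, and $k^{(j)}\le C(1-cR^{-2})^j$ for $j\ge4$. The mean exit time from any starting point is at most $R^C$.
\item[2.] The density $q=\sum_{j\ge4}q_j$ satisfies $q(b,b')\ge\mu\,\omega_b\omega_{b'}$. One can take $\mu=e^{-CR^{3/4}}$ in general, and $\mu=R^{-C}$ in the constant case.
\item[3.] For every $b$, $|\log(\mathrm dP_\sigma(b)/\mathrm dP_{\sigma'}(b))|\le R^Ca/\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
1. The kernel $k_\sigma$ is dominated by $e^{-m|z-z'|}|z-z'|^{1-d}$, a convolution kernel in $L^{4/3}(\RR^d)$. Young's inequality gives the first bound. Extend $\sigma$ by $1$ and $u\in L^2(\Omega)$ by $0$. Since $\int_{\RR^d}k_\sigma(z,z')\sigma(z')\rd z'=1$,
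\begin{align*}
\langle u-Ku,u\rangle&=\frac12\iint_{\RR^d\times\RR^d}k_\sigma(z,z')|u(z)-u(z')|^2\sigma(z)\sigma(z')\rd z\rd z'\\
&\ge c\int_{1/2\le|y|\le1}\|u(\cdot+y)-u\|_2^2\rd y\ge cR^{-2}\|u\|_2^2\,.
\end{align*}
The last step holds because $CR$ translations by $y$ move $\Omega$ off itself. As $k_\sigma\ge0$, it follows that $\|K\|\le1-cR^{-2}$. Now use $k^{(j)}(z,z')=\langle k^{(2)}(z,\cdot),K^{j-4}k^{(2)}(z',\cdot)\rangle$. Summing over $j$ bounds the mean number of collisions by $R^C$, and each flight has length at most $CR$.

2. Fix $z'$ and put $u=\sum_{j\ge4}k^{(j)}(\cdot,z')$. It suffices to show $u(z)\ge\mu$ when $z,z'$ are within distance $1$ of $\partial\Omega$. The function $u$ is bounded and $u\ge Ku$. Restricting the collisions to unit balls along a segment shows that $k^{(j)}(y,y')\ge e^{-Cj}$ if $|y-y'|\le j$. Hence, for $t\ge1$,
\begin{equation}\label{eqn:local}
u\ge e^{-Ct}\ \text{ on }\Omega\cap B_t(z')\,,\qquad u(z)\ge e^{-Ct}\int_{\Omega\cap B_t(z)}u\,.
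\end{equation}
In particular $\varphi=\log u$ is bounded, and we may assume that $R$ is large.

We use a form of Moser's logarithmic estimate. Since $Ku/u\le1$ and $1-K1\le e^{-m\operatorname{dist}(\cdot,\partial\Omega)}$, we have $\int_\Omega(Ku/u-K1)\sigma\le CR^{d-1}$. Symmetrizing this integral and using $e^x+e^{-x}-2\ge x^2$ gives
\[
\iint_{y,y'\in\Omega,\ |y-y'|\le3}|\varphi(y)-\varphi(y')|^2\rd y\rd y'\le CR^{d-1}\,.
\]
Let $t=R^{3/4}$. Choose balls $B_{2t'}(y_0)\subset\Omega\cap B_t(z)$ and $B_{2t'}(y_1)\subset\Omega\cap B_t(z')$ with $t'=ct\ge1$. For $M=\max(1,\lceil|y_1-y_0|\rceil)$ and $0\le i\le M$, put
\[
Z_i=y_0+\tfrac iM(y_1-y_0)+Z+\zeta_i\in\Omega\,,
\]
where $Z$ is uniform in $B_{t'}(0)$, the $\zeta_i$ are uniform in $B_1(0)$, and all are independent. Each pair $(Z_i,Z_{i+1})$ has density at most $Ct^{-d}$, and $|Z_{i+1}-Z_i|\le3$. Each point lies in the range of at most $Ct$ of the $Z_i$. By the Cauchy--Schwarz inequality,
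\[
\EE|\varphi(Z_M)-\varphi(Z_0)|\le C(Mt^{1-d}R^{d-1})^{1/2}\le CR^{3/4}\,.
\]
The first bound in~\eqref{eqn:local} and Jensen's inequality give $\EE u(Z_0)\ge e^{-CR^{3/4}}$. The second bound then gives $u(z)\ge e^{-CR^{3/4}}$.

In the constant case we chain balls instead. Suppose that $B_{2t}(y)\subset\Omega\setminus B$ with $t\ge1$, and that $A,A'\subset B_t(y)$ are balls of radius at least $t/10$. Inside $B_{2t}(y)$ the collision chain is a fixed isotropic random walk of finite variance. From any point of $A$, it visits $A'$ before leaving $B_{2t}(y)$ with probability at least $c$. This follows from Donsker's theorem for large $t$, and from a single step for bounded $t$. As $u\ge Ku$, we get $\inf_Au\ge c\inf_{A'}u$.

A unit ball near $z$ can be joined to a unit ball near $z'$ by $C\log R$ such links. Indeed, let the radii grow geometrically along the two inner normals until they reach $cR$, and then use boundedly many links along a surface parallel to $\partial\Omega$. With~\eqref{eqn:local} for bounded $t$, this gives $u(z)\ge R^{-C}$.

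3. Interpolate linearly between $\sigma$ and $\sigma'$, with parameter $t\in[0,1]$. A trajectory with collisions at $z_1,\dots,z_j$ has weight $\prod_i\sigma_t(z_i)\exp(-\int\sigma_t)$, whose logarithmic derivative in $t$ is at most $C(j+1)Ra$ in modulus. So the part of $P_\sigma(b)$ with at most four collisions changes by a factor between $e^{-CRa}$ and $e^{CRa}$. For the rest, parts 1 and 2 give
\[
|\partial_tq|\le CRa\sum_{j\ge4}(j+2)q_j\le R^Ca\,\omega_b\omega_{b'}\le R^Caq/\mu\,.\qedhere
\]
\end{proof}

\subsection{From low rank to little information}
For a photon started at $(z,v)$, let $G_\sigma(z,v;\cdot)$ be the mean occupation measure on $\Omega\times\Sp$ and $H_\sigma(z,v;\cdot)$ the exit law. Thus $P_\sigma(b)=H_\sigma(b;\cdot)$. We let these kernels act on bounded Borel functions, and write $G_0,H_0$ for $\sigma=\sigma_0$.

Put $\check\varphi(z,v)=\varphi(z,-v)$. The symmetry of $k_\sigma$ and the identity $\mathrm dz\rd v=\mathrm dt\rd\xi$ give the usual reciprocity relations
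\begin{equation}\label{eqn:recip}
\int\varphi\,G_\sigma\psi=\int\check\psi\,G_\sigma\check\varphi\,,\qquad\int\varphi(z,v)H_\sigma(z,v;\mathrm db')\rd z\rd v=G_\sigma\check\varphi(b')\rd\xi(b')\,.
\end{equation}
They hold separately for each number of collisions. By Lemma~\ref{lemma:background} and~\eqref{eqn:recip}, $G_\sigma$ has norm at most $R^C$ both in the supremum norm and on $L^1$.

The function $w=G_\sigma\varphi+H_\sigma\psi$ is the unique bounded solution, along every line, of $-(v\cdot\nabla+\sigma\opL)w=\varphi$ with $w=\psi$ on $\Gamma_+$. With $V=(\sigma-\sigma_0)\opL$ this gives $H_\sigma=H_0+G_\sigma VH_0$ and $G_\sigma=G_0+G_0VG_\sigma$. Hence
\begin{equation}\label{eqn:duhamel}
H_\sigma-H_0=G_0T_\sigma H_0\,,\qquad T_\sigma=V+VG_\sigma V\,.
\end{equation}
Here $T_\sigma$ is a signed kernel on $B\times\Sp$, of norm at most $R^Ca$ both in the supremum norm and on $L^1$.

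Fix an integer $j_0\ge4$. Let $G^\flat$ and $H^\flat$ be the parts of $G_0$ and $H_0$ due to photons that have collided at most $j_0$ times. With $K$ and $\lambda_b$ taken for $\sigma_0$, put
\[
u_b=\sum_{j\ge j_0}K^j\lambda_b\,,\qquad f_b=\mathcal Su_b\,,\qquad\mathcal Su(z,v)=\int_{\{t>0:\,z-tv\in\Omega\}}e^{-\int_{[z-tv,z]}\sigma_0}(\sigma_0u)(z-tv)\rd t\,.
\]
The operator $\mathcal S$ is a contraction in the supremum norm, so $0\le f_b\le R^C\omega_b$. Summing over the number of collisions, we have for every $b$ and every $(z,v)$
\begin{equation}\label{eqn:split}
G_0(b;\cdot)=G^\flat(b;\cdot)+f_b\rd z\rd v\,,\qquad H_0(z,v;\mathrm db')=H^\flat(z,v;\mathrm db')+\check f_{b'}(z,v)\rd\xi(b')\,.
\end{equation}

\begin{lemma}\label{lemma:rank}
Let $\alpha\in(0,1]$, and let $\mathcal F$ be a space of bounded Borel functions on $B\times\Sp$, of dimension at most $N$, with the supremum norm. Assume that for all beams $b$ and all $(z,v)\in B\times\Sp$,
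\begin{gather}
H^\flat(z,v;\Gamma_+)\le R^C\alpha\,,\qquad G^\flat(b;B\times\Sp)\le R^C\alpha\,\omega_b\,,\label{eqn:few}\\
\min_{p\in\mathcal F}\sup_{B\times\Sp}|f_b-p|\le R^C\alpha\,\omega_b\,.\label{eqn:rank}
\end{gather}
Let $Q_\sigma(p,p')=\int p\,T_\sigma\check p'\rd z\rd v$, regarded as a bilinear form on $\mathcal F$.
\begin{itemize}
\item[1.] If $\sigma,\sigma'\in\mathcal M_a$ and $\|Q_\sigma-Q_{\sigma'}\|\le a\alpha$, then $\KL(P_\sigma(b)\|P_{\sigma'}(b))\le R^Ca^2\alpha^2/\mu$ for all $b$.
\item[2.] For every protocol with $n$ photons and every random $\sigma\in\mathcal M_a$,
\[
I(\sigma;Y)\le N^2\log(R^C/\alpha)+R^Cna^2\alpha^2/\mu\,.
\]
\end{itemize}
\end{lemma}
\begin{proof}
1. Put $T=T_\sigma-T_{\sigma'}$. By~\eqref{eqn:duhamel} and~\eqref{eqn:split}, $P_\sigma(b)-P_{\sigma'}(b)$ is a sum of four measures.
\begin{itemize}
\item The measure $\nu=G^\flat(b;\cdot)TH^\flat$ has total variation at most $R^Ca\alpha^2$, by~\eqref{eqn:few}.
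\item The second has $\xi$-density $G^\flat T\check f_{b'}(b)$, which is bounded by $R^Ca\alpha\,\omega_b\omega_{b'}$.
\item The third is $(f_b\rd z\rd v)TH^\flat$. Since $T$ is bounded on $L^1$, the measure $(f_b\rd z\rd v)T$ has a density on $B\times\Sp$ bounded by $R^Ca\omega_b$. By~\eqref{eqn:recip},
\[
\int_{B\times\Sp}H^\flat(z,v;\mathrm db')\rd z\rd v=G^\flat(b';B\times\Sp)\rd\xi(b')\,.
\]
So this term too has a $\xi$-density bounded by $R^Ca\alpha\,\omega_b\omega_{b'}$.
\item The fourth has $\xi$-density $\int f_bT\check f_{b'}$. Replace $f_b$ and $f_{b'}$ by their approximations from~\eqref{eqn:rank} and use $\|Q_\sigma-Q_{\sigma'}\|\le a\alpha$. This gives the same bound again.
\end{itemize}
Thus
\[
P_\sigma(b)-P_{\sigma'}(b)=\nu+\beta\,\xi\,,\qquad\|\nu\|\le R^Ca\alpha^2\,,\qquad|\beta(b')|\le R^Ca\alpha\,\omega_b\omega_{b'}\,.
\]

Let $p,p',\dot\nu,\dot\xi$ be the densities of $P_\sigma(b),P_{\sigma'}(b),\nu,\xi$ with respect to a common measure. The relative entropy is at most $\int(p-p')\log(p/p')$. Where $|\dot\nu|\ge|\beta|\dot\xi$, part 3 of Lemma~\ref{lemma:background} bounds the integrand by $2|\dot\nu|R^Ca/\mu$. Elsewhere, part 2 bounds it by
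\[
\frac{(p-p')^2}{\min(p,p')}\le\frac{4\beta^2\dot\xi}{\mu\,\omega_b\omega_{b'}}\,.
\]
As $\xi(\Gamma_+)\le R^C$, both contributions are at most $R^Ca^2\alpha^2/\mu$.

2. The forms $Q_\sigma$ lie in a ball of radius $R^Ca$ in a normed space of dimension at most $N^2$. This ball can be divided into at most $(R^C/\alpha)^{N^2}$ sets of diameter at most $a\alpha$. Now apply part 1 and Lemma~\ref{lemma:info}.
\end{proof}

Condition~\eqref{eqn:few} is easy to check. Collisions form a unit Poisson process in the optical length $\int\sigma_0$ of the trajectory. A passage between $B$ and $\partial\Omega$ with at most $j_0$ collisions therefore has probability at most
\begin{equation}\label{eqn:poisson}
\mathbb P(\mathrm{Poisson}(D)\le j_0)\le\vartheta^{-j_0}e^{-(1-\vartheta)D}\,,\qquad0<\vartheta<1\,.
\end{equation}
The first $j_0+1$ flights last at most $C(j_0+1)R$ in total. The factor $\omega_b$ matters only if $|b|<\min(1,\kappa)$. Such a chord misses $B$, and we restart at the first collision, which has probability at most $\omega_b$ and lies at optical distance at least $D-1$ from $B$. So~\eqref{eqn:few} holds whenever $j_0\le CR$ and the right side of~\eqref{eqn:poisson} is at most $R^C\alpha$.

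\subsection{Arbitrary background}
Here the low rank comes from the spectrum of $K$, and no regularity is needed.

\begin{theorem}\label{thm:general}
Let $d\in\{2,3\}$, let $\sigma_0$ be any medium, and let $\delta(B)\ge\kappa$. For every protocol with $n$ photons and every random $\sigma\in\mathcal M_a$,
\[
I(\sigma;Y)\le C\eps^{-2d-1}+Cna^2e^{-2(D_{\sigma_0}(B)-\kappa)/\eps}\,.
\]
\end{theorem}
\begin{proof}
Let $\alpha=e^{-D+m\kappa R/2}$ and $j_0=4+\lceil\vartheta R\rceil$. Choose the constant $\vartheta$ so small that the right side of~\eqref{eqn:poisson} is at most $C\alpha$. Then~\eqref{eqn:few} holds. Next choose a constant $\gamma\in(0,1/2)$ with $\gamma^{\vartheta R}\le e^{-D}$, which is possible because $D\le CR$.

By Lemma~\ref{lemma:background}, the squared Hilbert--Schmidt norm of $K^2$ is at most $CR^d$. So the eigenfunctions of $K$ whose eigenvalues exceed $\gamma$ in modulus span a space $\mathcal E$ of dimension at most $C\gamma^{-4}R^d$. Write
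\[
u_b=K^2\,\big[K^{j_0-4}(1-K)^{-1}\big]\,K^2\lambda_b\,.
\]
We have $\|K^2\lambda_b\|_2\le C\omega_b$, and $K^2$ maps $L^2$ to bounded Borel functions with norm at most $C$. On $\mathcal E^\perp$ the bracket has norm at most $2\gamma^{j_0-4}\le2e^{-D}$. Thus~\eqref{eqn:rank} holds with $\mathcal F=\mathcal SK^2\mathcal E$ and $N\le CR^d$. Lemma~\ref{lemma:rank} gives the claim, since $R^Ce^{CR^{3/4}}e^{m\kappa R}\le Ce^{2\kappa R}$.
\end{proof}

\subsection{Constant background}
Here the diffuse light is almost harmonic, and all losses become polynomial. Harmonic approximation of the constant coefficient equation, with decay rate arbitrarily close to the one below, is also used in~\cite{Bal}.

\begin{theorem}\label{thm:constant}
Let $d=3$, let $\partial\Omega$ be smooth, let $\sigma_0\equiv1$ and let $\delta(B)\ge\kappa$. For every protocol with $n$ photons and every random $\sigma\in\mathcal M_a$,
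\[
I(\sigma;Y)\le C\min\{\log(n/\eps),1/\eps\}^5+\eps^{-C}na^2e^{-2\delta(B)/\eps}\,.
\]
\end{theorem}
\begin{proof}
Let $B$ have center $0$ and radius $\rho$, so that $R_0=\rho+D$ is the distance from $0$ to $\partial\Omega$. Take $j_0=4$. We claim that for $0<\theta\le1$, with constants independent of $\theta$, the hypotheses of Lemma~\ref{lemma:rank} hold with
\begin{equation}\label{eqn:harmonic}
\alpha=e^{-\theta D}\,,\qquad\mathcal F=\Big\{\int_0^\infty e^{-t}P(z-tv)\rd t:\ P\text{ a harmonic polynomial},\ \deg P<\theta R_0\Big\}\,.
\end{equation}
Condition~\eqref{eqn:few} follows from~\eqref{eqn:poisson} with $\vartheta=1/R$. For~\eqref{eqn:rank} we may assume $\theta\le1-1/R$, since lowering $\theta$ to this value changes $\alpha$ by a bounded factor.

\emph{Step I: an equation in the whole space.} Let $k(y)=e^{-|y|}/(4\pi|y|^2)$, and extend $u=u_b$ by zero. Then $u-k*u=S$, where $S=K^4\lambda_b$ in $\Omega$ and $S=-k*u$ outside. Let $\chi(y)=\max(R_0-|y|,0)$. This function is $1$-Lipschitz and vanishes outside $\Omega$, so
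\begin{equation}\label{eqn:weight}
\int e^\chi\rd\lambda_b\le|b|\le CR\omega_b\,,\qquad e^{\chi(y)}k(y-y')\le\frac{e^{\chi(y')}}{4\pi|y-y'|^2}\,.
\end{equation}
By Young's inequality, the fourfold convolution of $|y|^{-2}1_{|y|\le CR}$ is at most $R^C$. Together with $u\le R^C\omega_b$, this shows that $\tilde S=e^\chi|S|$ satisfies
\begin{equation}\label{eqn:source}
\|\tilde S\|_1+\sup\tilde S\le R^C\omega_b\,.
\end{equation}

We have $\hat k(\zeta)=\arctan|\zeta|/|\zeta|$, and we use the classical formula~\cite{CHP}
\[
\frac1{1-\hat k(\zeta)}=1+\frac3{|\zeta|^2}+\int_0^1\frac{g(t)\rd t}{1+t^2|\zeta|^2}\,,\qquad g(t)=\frac1{(1-t\operatorname{artanh}t)^2+(\pi t/2)^2}\,.
\]
It is Cauchy's formula in the variable $|\zeta|^2$, with a pole at $0$ and a cut along $(-\infty,-1]$. The integral is the Fourier transform of $k'(y)=\int_0^1g(t)e^{-|y|/t}(4\pi t^2|y|)^{-1}\rd t$. Since $g$ is bounded, $0\le k'\le Ck$. Hence
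\[
u(y)=S(y)+k'*S(y)+\frac3{4\pi}\int\frac{S(y')}{|y-y'|}\rd y'\,.
\]
This holds at every $y$, because $u-S$ and the two integrals are continuous. By~\eqref{eqn:weight} and~\eqref{eqn:source}, the first two terms are bounded by $R^C\omega_be^{-\chi(y)}\le R^C\omega_be^{\theta(|y|-R_0)}$.

\emph{Step II: truncating the Newtonian kernel.} For $y'\ne0$ put $t=\min(|y'|,R_0)$ and
\[
\Lambda(y,y')=\sum_{0\le l<\theta t}\frac{|y|^l}{|y'|^{l+1}}P_l\Big(\frac{y\cdot y'}{|y||y'|}\Big)\,,
\]
where $P_l$ are the Legendre polynomials. This is a harmonic polynomial in $y$ of degree less than $\theta R_0$. For all $y\ne y'$,
\begin{equation}\label{eqn:trunc}
\Big|\frac1{|y-y'|}-\Lambda(y,y')\Big|\le e\Big(1+\frac1{|y'|}+\frac1{|y-y'|}\Big)e^{\theta(|y|-t)}\,.
\end{equation}
To see this, use $|P_l|\le1$ and $(|y|/t)^{\theta t}\le e^{\theta(|y|-t)}$. If $|y|\le t-1$, the tail of the Legendre series is at most $(|y|/|y'|)^{\theta t}/(|y'|-|y|)\le e^{\theta(|y|-t)}$. If $|y|>t-1$, then $e^{1+\theta(|y|-t)}\ge1$, and $\Lambda$ has at most $|y'|+1$ terms, each bounded by $e^{1+\theta(|y|-t)}/|y'|$.

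Put $P=\frac3{4\pi}\int\Lambda(\cdot,y')S(y')\rd y'$. Since $|S(y')|\le\tilde S(y')e^{-\theta(R_0-t)}$, Step I and~\eqref{eqn:trunc} give
\[
|u(y)-P(y)|\le R^C\omega_be^{\theta(|y|-R_0)}\qquad\text{for all }y\in\RR^3\,.
\]
Now $f_b(z,v)=\int_0^\infty e^{-t}u(z-tv)\rd t$, and $|z-tv|\le\rho+t$ for $z\in B$. Replacing $u$ by $P$ thus changes $f_b$ by at most $R^C\omega_be^{-\theta D}/(1-\theta)$ on $B\times\Sp$. This proves the claim.

\emph{Step III: choosing $\theta$.} The dimension of $\mathcal F$ is at most $\lceil\theta R_0\rceil^2$, and $R_0\le CD$. Lemma~\ref{lemma:rank} with $\mu=R^{-C}$ gives
\[
I(\sigma;Y)\le C(1+\theta D)^4(\log R+\theta D)+R^Cna^2e^{-2\theta D}\,.
\]
Take $\theta=\min\{1,C_1\log(nR)/D\}$. For $C_1$ large, the last term is at most $1$ when $\theta<1$, and the theorem follows.
\end{proof}

\section{Photon cost}\label{sec:cost}
\subsection{Minimax error}
We return to the original units. Let $\bar\sigma$ satisfy $m<\bar\sigma\le1$ on $\bar\Omega$ and $\|\bar\sigma\|_{C^s}<L$, and put
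\[
\Sigma=\{\sigma:\ m\le\sigma\le\bar\sigma,\ \|\sigma\|_{C^s}\le L\}\,.
\]
For a nonempty open convex set $U\subset\Omega$, possibly $\Omega$ itself, define
\[
\mathcal R(n,\eps)=\inf\ \sup_{\sigma\in\Sigma}\big(\EE\|\hat\sigma-\sigma\|_{L^2(U)}^2\big)^{1/2}\,.
\]
The infimum is over all protocols with $n$ photons and all estimators $\hat\sigma(Y)$. Constants may now depend on $\Omega,U,m,s,L,\bar\sigma$, and $c_\kappa$ also on $\kappa$.

\begin{theorem}\label{thm:minimax}
Let $d=3$, let $\partial\Omega$ be smooth, and let $s>0$. The following hold for all $n\ge1$ and $0<\eps\le1/2$.
\begin{itemize}
\item[1.] If $\bar\sigma\equiv1$ and $\delta_U=\sup_U\delta$, then
\[
\eps^{C}\big(1+ne^{-2\delta_U/\eps}\big)^{-\frac s{2s+3}}\le\mathcal R(n,\eps)\le\eps^{-C}\big(1+ne^{-2\delta_U/\eps}\big)^{-\frac s{2s+3}}\,.
\]
\item[2.] If $\bar\sigma\equiv1$, $0<\kappa<\delta_U$ and $n\le e^{2(\delta_U-\kappa)/\eps}$, then $\mathcal R(n,\eps)\ge c_\kappa(\log(n/\eps))^{-5s/3}$.
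\item[3.] In general, let $D_U=\sup_UD_{\bar\sigma}$ and $\tau_U=\sup_U\tau_{\bar\sigma}$. For $0<\kappa<D_U$,
\[
c_\kappa\,\eps^{7s/3}\big(1+ne^{-2(D_U-\kappa)/\eps}\big)^{-\frac s{2s+3}}\le\mathcal R(n,\eps)\le\eps^{-C}\big(1+ne^{-2\tau_U/\eps}\big)^{-\frac s{2s+3}}\,.
\]
If $\bar\sigma$ depends only on the distance to $\partial\Omega$, then $D_U=\tau_U$.
\end{itemize}
The upper bounds are attained by Algorithm~\ref{alg:online}.
\end{theorem}
\begin{proof}
For the upper bounds, put $n_*=ne^{-2\tau_U/\eps}$ and $r=c_1\eta(1+n_*)^{-1/(2s+3)}$. If $n_*\ge1$, apply Theorem~\ref{thm:upper}, using $\tau_\sigma\le\tau_U$ on $U$. If $n_*<1$, use $|\hat\sigma-\sigma|\le1$. When $\bar\sigma\equiv1$ we have $\tau_U=\delta_U$.

For the lower bounds, take a ball $B\subset U$ of radius $\rho$, and $r\le\min(1,\rho)$. Place $N\ge c(\rho/r)^3$ disjoint balls $B_r(x_i)$ in $B$. Fix a nonzero $\phi\in C_c^\infty(B_1(0))$ with $0\le\phi\le1$, and put
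\[
\sigma_\zeta=\bar\sigma-a\sum_{i=1}^N\zeta_i\,\phi\Big(\frac{\cdot-x_i}r\Big)\,,\qquad a=c_2r^s\,,\qquad\zeta\in\{0,1\}^N\,.
\]
For $c_2$ small these media lie in $\Sigma$, and in $\mathcal M_a$ with $\sigma_0=\bar\sigma$. Let $\zeta$ be uniform. Given $\hat\sigma$, estimate $\zeta_i$ by the closer of the two candidates in $L^2(B_r(x_i))$. Each wrong coordinate contributes at least $ca^2r^3$ to the squared error. By Lemma~\ref{lemma:info},
\begin{equation}\label{eqn:fano}
\mathcal R(n,\eps)\ge c\rho^{3/2}r^s\qquad\text{if }I(\sigma_\zeta;Y)\le N/10\text{ for every protocol.}
\end{equation}
It remains to choose $B$ and $r$.

1. Let $x_*\in\bar U$ have depth $\delta_U$, fix a ball $B'\subset U$, and put $B=(1-\eps)x_*+\eps B'\subset U$. Then $\rho=c\eps$, and $\delta(B)\ge(1-\eps)\delta_U$ because $\delta$ is concave on $\bar\Omega$. Let $n_*=ne^{-2\delta_U/\eps}$ and $r=\eps^{C_2}(1+n_*)^{-1/(2s+3)}$. Theorem~\ref{thm:constant}, with $\kappa=\delta_U/2$, gives
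\[
I(\sigma_\zeta;Y)\le\eps^{-C}(1+n_*)^{\frac3{2s+3}}\,,\qquad\text{while}\qquad N\ge c\,\eps^{3-3C_2}(1+n_*)^{\frac3{2s+3}}\,.
\]
Here $c$ and $C$ do not depend on $C_2$, so~\eqref{eqn:fano} applies when $C_2$ is large.

2. Fix $B$ with $\delta(B)\ge\delta_U-\kappa/2$. Theorem~\ref{thm:constant} gives $I(\sigma_\zeta;Y)\le C_\kappa(\log(n/\eps))^5$. Take $r=c_\kappa(\log(n/\eps))^{-5/3}$.

3. Fix $B$ with $D_{\bar\sigma}(B)\ge D_U-\kappa/2$, so that $\delta(B)\ge\kappa/2$. Put $n_*=ne^{-2(D_U-\kappa)/\eps}$. Theorem~\ref{thm:general}, applied with $\kappa/2$, gives $I(\sigma_\zeta;Y)\le C_\kappa(\eps^{-7}+n_*r^{2s})$. Take $r=c_\kappa\eps^{7/3}(1+n_*)^{-1/(2s+3)}$.
\end{proof}

\subsection{A layered core and its negative}
The obstruction is not limited to faint perturbations. It also affects structures of full contrast whose layers are, on average, about as thick as the mean free path.

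\begin{theorem}\label{thm:layers}
Let $\Omega$ be the unit ball of $\RR^3$, let $0<\rho<1$, and let $1\le M\le1/\eps$ be an integer. There are radial media $\sigma_\pm$ with values in $\{m,1\}$ and the following properties. They equal $1$ outside $B_\rho(0)$. Inside it, they have at most $M$ interfaces and differ almost everywhere. Any protocol that tells them apart with both error probabilities at most $1/3$ uses
\[
n\ge\eps^Ce^{2(1-\rho)M}
\]
photons, where $C$ depends only on $m$ and $\rho$.
\end{theorem}
\begin{proof}
Use~\eqref{eqn:harmonic} with $a=1$ and $\theta=M\eps$, so that $\alpha=e^{-(1-\rho)M}$. For radial $\sigma$, the form $Q_\sigma$ defines a rotation invariant bilinear form on the harmonic polynomials of degree less than $M$. By Schur's lemma it is determined by $M$ real numbers, one for each degree.

We parametrize layered media as in~\cite{HR}. For a unit vector $y\in\RR^{M+1}$, divide $B_\rho(0)$ into consecutive shells of thickness $\rho y_i^2$. On the $i$-th shell let $\sigma_y=1$ if $y_i>0$, and $\sigma_y=m$ if $y_i<0$. The operator $V$ is strongly continuous in $y$ on $L^2$. So is $G_{\sigma_y}$, by the identity $G_{\sigma'}-G_\sigma=G_{\sigma'}(\sigma'-\sigma)\opL G_\sigma$ and the uniform bounds on $G_{\sigma'}$. Hence $y\mapsto Q_{\sigma_y}$ is a continuous map from the $M$-sphere to $\RR^M$.

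The Borsuk--Ulam theorem gives $y$ with $Q_{\sigma_y}=Q_{\sigma_{-y}}$. Take $\sigma_\pm=\sigma_{\pm y}$. By Lemma~\ref{lemma:rank} and the chain rule, the two laws of $Y$ have relative entropy at most $\eps^{-C}n\alpha^2$. By Pinsker's inequality, a test as in the statement requires this to be at least $2/9$.
\end{proof}

We finally comment on what remains open. The powers of $\eps$ and of $\log(n/\eps)$ above are not optimized. When the optically shortest path to the boundary is not the normal segment, $D_U$ may be smaller than $\tau_U$, and Theorem~\ref{thm:minimax} only places the threshold between $e^{2D_U/\eps}$ and $e^{2\tau_U/\eps}$. In the plane Theorem~\ref{thm:general} holds, but we prove no matching upper bound: almost all pairs of lines meet there, so single scattering cannot be recognized photon by photon. The upper bound also relies on exact exit positions and directions, and the lower bounds do not cover measurements of arrival times.

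\begin{thebibliography}{99}
\bibitem{AN} K. Abraham and R. Nickl, \emph{On statistical Calder\'on problems}, Math. Stat. Learn., 2 (2019).
\bibitem{Bal} G. Bal, \emph{Instability estimates for kinetic inverse problems}, arXiv:2612.36137.
\bibitem{BJ} G. Bal and A. Jollivet, \emph{Stability estimates in stationary inverse transport}, Inverse Probl. Imaging, 2 (2008).
\bibitem{CHP} K. M. Case, F. de Hoffmann and G. Placzek, \emph{Introduction to the Theory of Neutron Diffusion}, Los Alamos Scientific Laboratory, 1953.
\bibitem{CLL} K. Chen, Q. Li and J.-G. Liu, \emph{Online learning in optical tomography: a stochastic approach}, arXiv:1710.09521.
\bibitem{CLW} K. Chen, Q. Li and L. Wang, \emph{Stability of stationary inverse transport equation in diffusion scaling}, arXiv:1703.00097.
\bibitem{CS} M. Choulli and P. Stefanov, \emph{An inverse boundary value problem for the stationary transport equation}, Osaka J. Math., 36 (1999).
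\bibitem{Chung} F. J. Chung, \emph{Inverse radiative transport with local data}, arXiv:2001.11460.
\bibitem{CH} F. Chung and F. Hensley, \emph{Optical tomography with scattered rays}, arXiv:2508.04543.
\bibitem{DFRV} E. Dematt\`e, A. Felisi, A. R\"uland and J. J. L. Vel\'azquez, \emph{Instability estimates for the recovery of absorption in the diffusive regime of radiative transfer}, arXiv:2605.20899.
\bibitem{FMS} L. Florescu, V. A. Markel and J. C. Schotland, \emph{Single-scattering optical tomography: simultaneous reconstruction of scattering and absorption}, arXiv:0811.4434.
\bibitem{HR} C. R. Hobby and J. R. Rice, \emph{A moment problem in $L_1$ approximation}, Proc. Amer. Math. Soc., 16 (1965).
\bibitem{Klett} J. D. Klett, \emph{Stable analytical inversion solution for processing lidar returns}, Appl. Opt., 20 (1981).
\bibitem{KRS} H. Koch, A. R\"uland and M. Salo, \emph{On instability mechanisms for inverse problems}, Ars Inven. Anal. (2021).
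\bibitem{LLU} R.-Y. Lai, Q. Li and G. Uhlmann, \emph{Inverse problems for the stationary transport equation in the diffusion scaling}, arXiv:1808.02071.
\bibitem{Man} N. Mandache, \emph{Exponential instability in an inverse problem for the Schr\"odinger equation}, Inverse Problems, 17 (2001).
\bibitem{Moon} J. A. Moon et al., \emph{Achievable spatial resolution of time-resolved transillumination imaging systems which utilize multiply scattered light}, Phys. Rev. E, 53 (1996), 1142.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{YB} Y. Yang and A. Barron, \emph{Information-theoretic determination of minimax rates of convergence}, Ann. Statist., 27 (1999).
\bibitem{ZZ} H. Zhao and Y. Zhong, \emph{Instability of an inverse problem for the stationary radiative transport near the diffusion limit}, arXiv:1809.01790.
\end{thebibliography}

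\end{document}
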